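\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ol}{\overline}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Null}{Null}
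\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\appl}{appl}

\title{A quadratically convergent Newton method for nonlinear semidefinite
programming without constraint qualifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng, Ding and Li proved that a corrected semismooth Newton method for nonlinear
semidefinite programming converges superlinearly under the weak second order
condition (W-SOC) and constraint nondegeneracy, or under the strong second order
sufficient condition and a weak constraint qualification. We construct a
corrected Gauss--Newton method for which the W-SOC alone is enough. No constraint
qualification, strict complementarity, error bound or isolatedness of the solution
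is assumed. The rate is superlinear for twice continuously differentiable data and
quadratic when the second derivatives are Lipschitz continuous. Each iteration
solves one linear least squares problem of polynomial size, and the multipliers
converge to the relative interior of the multiplier set. The proof rests on a
rigidity theorem: every homogeneous linear matrix inequality has a flag of
subspaces which determines its minimal face and is a regular solution of
polynomially many rank conditions. We also show that, in an oracle model, no
comparable result holds for general convex cones.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\bX$ be a Euclidean space, and let $\bS^n_+$ be the cone of positive
semidefinite matrices in the space $\bS^n$ of real symmetric matrices. We study the
nonlinear semidefinite programming (NLSDP) problem
\begin{equation}\label{eq:P}
\min\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\in\bS^n_+,
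\end{equation}
with twice continuously differentiable data $f:\bX\to\RR$, $h:\bX\to\RR^m$ and
$g:\bX\to\bS^n$. Write $G=(h,g)$, $y=(\xi,\Gamma)\in\RR^m\times\bS^n$, $Z=(x,y)$ and
$L(x,y)=f(x)+\la y,G(x)\ra$. The Karush--Kuhn--Tucker (KKT) conditions read
\begin{equation}\label{eq:KKT}
\nabla_xL(x,y)=0,\quad h(x)=0,\quad g(x)\succeq0,\quad\Gamma\preceq0,\quad
g(x)\Gamma=0,
\end{equation}
and $M(x)$ denotes the set of all $y$ that satisfy them at $x$. The KKT points are
the zeros of the nonsmooth mapping
\[
F(Z)=\big(\nabla_xL(x,y),\ h(x),\ -g(x)+\Pi_{\bS^n_+}(g(x)+\Gamma)\big),
\]
where $\Pi_C$ is the metric projection onto a closed convex set $C$.

The classical analysis of the semismooth Newton method \cite{QS} requires every
element of the Clarke generalized Jacobian $\partial_CF(\ol Z)$ at the solution to
be nonsingular. At a local minimizer satisfying the Robinson constraint
qualification, this amounts to constraint nondegeneracy together with the strong
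second order sufficient condition (S-SOSC) \cite{Sun}. Feng, Ding and Li \cite{FDL}
introduced the weak second order condition (W-SOC) and the weak strict Robinson
constraint qualification (W-SRCQ) for \eqref{eq:P}. Their main result
\cite[Theorem~2]{FDL} states that a semismooth Newton method which sets the small
eigenvalues of $g(x)+\Gamma$ to zero converges locally superlinearly under either
of the hypotheses
\[
\text{W-SOC and constraint nondegeneracy},\qquad\text{S-SOSC and W-SRCQ}.
\]
The rate is quadratic when the second derivatives are Lipschitz continuous.

Bao, Ding, Feng and Li \cite{BDFL} subsequently related the W-SOC and the W-SRCQ to
the regularity of $F$ on the stratum where $g(x)+\Gamma$ has fixed inertia. They
also gave a globalized Gauss--Newton method, which attains the same rates under the
second order sufficient condition (SOSC) and the strict Robinson constraint
qualification (SRCQ). The stabilized sequential method of Yamakawa \cite{Yam} is
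analyzed under the SOSC and the SRCQ as well. Lin, Luo and Zhou \cite{LLZ} extended
the method of \cite{FDL} to sparse problems under a restricted form of constraint
nondegeneracy. Other results replace constraint qualifications by a Lipschitzian
error bound, on a neighborhood \cite{CD} or on an active manifold \cite{HTPW}.

For polyhedral constraints, it has long been known that constraint qualifications
can be dispensed with \cite{IS,FS}; see also \cite{DFL} for polyhedral projection.
The difficulty for \eqref{eq:P} is that $M(\ol x)$ is defined by an arbitrary linear
matrix inequality. Its error bound may have H\"older exponent as small as $2^{1-n}$
\cite{Sturm}, and its coefficients depend on the unknown point $\ol x$. A
superlinear gain in $x$ need not survive such an exponent. Moreover, when the W-SRCQ
fails, every element of $\partial_CF(\ol Z)$ is singular
\cite[Proposition~6]{FDL}. This leads to the following question.
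\begin{quotation}
\emph{Is the W-SOC by itself enough for a Newton-type method, with iterations of
polynomial cost, to converge superlinearly or quadratically to a KKT point of
\eqref{eq:P}?}
\end{quotation}

We show in Theorem~\ref{thm:main} that it is. The smoothness assumptions and the
rates are those of \cite[Theorem~2]{FDL}, and the only parameter that must be
adapted to the problem is again an eigenvalue threshold $\delta$. The W-SOC follows
from each of the two hypotheses above and from the SOSC. It can even be relaxed to
the nondegeneracy of a bilinear form. The primal solution need not be isolated, and
$M(\ol x)$ may be unbounded and of any singularity degree. In
Example~\ref{ex:main}, the theorem applies although the SOSC, the W-SRCQ and the
error bound on the stratum all fail. The price is a linear problem that is larger
than the one in \cite{FDL}, though still of polynomial size.

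The main new ingredient is Theorem~\ref{thm:rigid}. The rates at which the
eigenvalues decay along a central path of a linear matrix inequality define a flag of
subspaces of $\RR^n$, and the flag defines a chain of subspaces of $\bS^n$. The
first member of the chain spans the minimal face. The condition that singles out
this face may be singular, but we prove that the conditions for the whole chain are
jointly regular. Adding them to the KKT system gives a smooth system with an
injective Jacobian, in which only first derivatives of the data occur.

Several of our tools have precedents. The Jacobian computation in
Lemma~\ref{lem:Fdelta} follows \cite[Theorem~1]{FDL}. Izmailov and Solodov
\cite{IS} combined singular value decompositions with a Gauss--Newton method for
degenerate equality constraints, and Wright \cite{Wright} moved multiplier estimates
toward the relative interior of the multiplier set. Eigenvalue rates along central
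paths were studied in \cite{SWW,BM}. Degenerating an object along a weighted flag is
a familiar device in invariant theory \cite{Kempf}. Kolmogorov, Naldi and Zapata
\cite{KNZ} construct polynomial systems whose isolated solutions certify the
feasibility of degenerate semidefinite programs. Deflation \cite{LVZ} regularizes
general isolated zeros of polynomial systems, but each of its stages roughly doubles
the size of the system and differentiates it once more.

The paper is organized as follows. Section~\ref{sec:pre} collects preliminary
results. Section~\ref{sec:flag} constructs the flag and proves its rigidity.
Section~\ref{sec:method} presents the method and its convergence analysis.
Section~\ref{sec:lower} gives a counterexample for general cones, and
Section~\ref{sec:concl} concludes the paper.

\section{Preliminaries}\label{sec:pre}

Matrices carry the trace inner product and the Frobenius norm. The $i$-th column of
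$P$ is $P_i$, and $B_{\alpha\beta}$ is the submatrix with rows in $\alpha$ and
columns in $\beta$. For a linear map $A$, the symbols $A^*$, $A^\dagger$, $\Null A$
and $\Img A$ denote its adjoint, Moore--Penrose inverse, null space and range. The
relative interior of a convex set $C$ is $\ri C$.

\subsection{Background in variational analysis}

Fix a KKT point $\ol Z=(\ol x,\ol y)$ with $\ol y=(\ol\xi,\ol\Gamma)$. Let
$\ol A=g(\ol x)+\ol\Gamma=Q\Diag(\ol\lambda)Q^T$ with $Q$ orthogonal, and let
$\alpha$, $\beta$, $\gamma$ index the positive, zero and negative eigenvalues. Put
$\cB(u)=Q^T(g'(\ol x)u)Q$ and
\begin{align*}
\appl(\ol Z)&=\{u\in\bX\mid h'(\ol x)u=0,\ \cB(u)_{\beta\beta}=0,\
\cB(u)_{\beta\gamma}=0,\ \cB(u)_{\gamma\gamma}=0\},\\
q(u,v)&=\la u,\nabla^2_{xx}L(\ol Z)v\ra
+2\sum_{i\in\alpha}\sum_{j\in\gamma}
\frac{-\ol\lambda_j}{\ol\lambda_i}\,\cB(u)_{ij}\,\cB(v)_{ij}.
\end{align*}

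\begin{definition}[\cite{FDL}]
The W-SOC holds at $\ol Z$ if $q(u,u)>0$ for all $u\in\appl(\ol Z)\setminus\{0\}$.
The W-SRCQ holds at $\ol Z$ if
\[
G'(\ol x)\bX+\{0\}\times\{QBQ^T\mid B\in\bS^n,\ B_{\beta\gamma}=0,\
B_{\gamma\gamma}=0\}=\RR^m\times\bS^n .
\]
\end{definition}

The W-SRCQ is recalled only for comparison. It follows from the SRCQ, and hence from
constraint nondegeneracy. The S-SOSC implies the SOSC, which implies the W-SOC. All
we shall use is the following consequence of the W-SOC:
\begin{equation}\label{eq:N}
v\in\appl(\ol Z),\quad q(u,v)=0\ \ \forall\,u\in\appl(\ol Z)
\quad\Longrightarrow\quad v=0. \tag{N}
\end{equation}

\subsection{Truncation of eigenvalues and singular values}

Let $0<\delta<\min_{i\in\alpha}\ol\lambda_i$, where $\min\emptyset=+\infty$. For
$A\in\bS^n$, let $\Pi_\delta(A)$ be obtained from $A$ by replacing every eigenvalue
not exceeding $\delta$ by zero. Define
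\begin{align*}
F_\delta(Z)&=\big(\nabla_xL(x,y),\ h(x),\ -g(x)+\Pi_\delta(g(x)+\Gamma)\big),\\
\cN&=\{\Delta y=(\Delta\xi,\Delta\Gamma)\mid G'(\ol x)^*\Delta y=0,\
g(\ol x)\Delta\Gamma=0\}.
\end{align*}
A zero of $F_\delta$ satisfies all of \eqref{eq:KKT}, except possibly
$\Gamma\preceq0$.

\begin{lemma}\label{lem:Fdelta}
The mapping $F_\delta$ is continuously differentiable near $\ol Z$, and
$F_\delta(\ol x,y)=0$ for all $y\in\ol y+\cN$ near $\ol y$. If \eqref{eq:N} holds,
then $\Null F_\delta'(\ol Z)=\{0\}\times\cN$ and, for $Z$ near $\ol Z$,
\begin{equation}\label{eq:EB}
\|x-\ol x\|+\dist(y,\ol y+\cN)=O(\|F_\delta(Z)\|).
\end{equation}
\end{lemma}

\begin{proof}
Since $\delta$ is not an eigenvalue of $\ol A$, the mapping $\Pi_\delta$ is analytic
near $\ol A$. By the divided difference formula \cite[Theorem~V.3.3]{Bhatia}, its
derivative at $\ol A$ acts entrywise in the basis $Q$. The factor is $1$ on the
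$\alpha\alpha$ and $\alpha\beta$ blocks,
$\ol\lambda_i/(\ol\lambda_i-\ol\lambda_j)$ on the $\alpha\gamma$ block, and $0$ on
the $\beta\beta$, $\beta\gamma$ and $\gamma\gamma$ blocks. If $y\in\ol y+\cN$ is near
$\ol y$, then $g(\ol x)\Gamma=0$ and $\Gamma\prec\delta I$. Hence
$\Pi_\delta(g(\ol x)+\Gamma)=g(\ol x)$ and $F_\delta(\ol x,y)=0$. In particular,
$\{0\}\times\cN\subseteq\Null F_\delta'(\ol Z)$.

Conversely, let $F_\delta'(\ol Z)(v,\Delta y)=0$ and $D=Q^T\Delta\Gamma Q$. The last
two components give $v\in\appl(\ol Z)$ and
\[
D_{\alpha\alpha}=0,\qquad D_{\alpha\beta}=0,\qquad
D_{ij}=-(\ol\lambda_j/\ol\lambda_i)\,\cB(v)_{ij}\quad(i\in\alpha,\ j\in\gamma).
\]
Pairing the first component with $u\in\appl(\ol Z)$ yields
$0=\la u,\nabla^2_{xx}L(\ol Z)v\ra+\la\cB(u),D\ra=q(u,v)$. Thus $v=0$ by
\eqref{eq:N}. Then $D_{\alpha\gamma}=0$, and $\Delta y\in\cN$.

Finally, let $Z'$ be the projection of $Z$ onto $\{\ol x\}\times(\ol y+\cN)$. Then
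\[
F_\delta(Z)=F_\delta(Z)-F_\delta(Z')=F_\delta'(\ol Z)(Z-Z')+o(\|Z-Z'\|)
\quad\text{as }Z\to\ol Z.
\]
Since $Z-Z'$ is orthogonal to $\Null F_\delta'(\ol Z)$, this proves \eqref{eq:EB}.
\end{proof}

Next let $A$ be a linear map between Euclidean spaces whose $\rho$ largest singular
values are strictly larger than the others. Let $N_\rho(A)$ be the spectral projector
of $A^*A$ for all but its $\rho$ largest eigenvalues, and put
\[
\cR_\rho(A)=A\,N_\rho(A).
\]
Near a map $A_0$ of rank $\rho$, both $N_\rho$ and $\cR_\rho$ are analytic, and
$\cR_\rho(A)=0$ exactly when $\rank A=\rho$. The product rule gives
$\cR_\rho'(A_0)H=H\,\Pi_{\Null A_0}+A_0\,(N_\rho'(A_0)H)$. Therefore
\begin{equation}\label{eq:tail}
\cR_\rho'(A_0)H=0\quad\Longrightarrow\quad H(\Null A_0)\subseteq\Img A_0 .
\end{equation}

For $\theta>0$, let $A^\theta$ be obtained from $A$ by replacing every singular value
smaller than $\theta$ by zero.

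\begin{lemma}\label{lem:rank}
Let $A_0$ range over a compact set of maps of rank $\rho$. If $\theta$ is small enough
and $\|A-A_0\|<\theta$, then $\rank A^\theta=\rho$. Moreover, $A^\theta$,
$(A^\theta)^\dagger$ and the projectors onto $\Null A^\theta$ and $\Img A^\theta$
differ from their counterparts for $A_0$ by $O(\|A-A_0\|)$, uniformly in $A_0$ and
$\theta$.
\end{lemma}

\begin{proof}
Corresponding singular values of $A$ and $A_0$ differ by at most $\|A-A_0\|$. This
gives the rank, the estimate for $A^\theta$, and a uniform bound on
$(A^\theta)^\dagger$. For maps of equal rank,
$\|B^\dagger-A_0^\dagger\|\le3\|B^\dagger\|\,\|A_0^\dagger\|\,\|B-A_0\|$ by
\cite{Wedin}. Apply this to $B=A^\theta$, whose two projectors are $I-B^\dagger B$
and $BB^\dagger$.
\end{proof}

\section{Existence of a rigid flag for a linear matrix inequality}\label{sec:flag}

In this section $\bL$ is an arbitrary linear subspace of $\bS^n$. Our aim is to
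describe the smallest face of $\bS^n_+$ containing $\bL\cap\bS^n_+$ by equations
whose linearization is injective.

\subsection{The exponents of the central path}

For $\mu\in(0,1]$, let $Y_\bL(\mu)$ minimize $\tr Y-\ln\det Y$ over the positive
definite matrices in $\bL+\mu I$. The objective is strictly convex with compact
sublevel sets and $\mu I$ is feasible, so the minimizer exists. It is the unique
solution $Y$ of
\begin{equation}\label{eq:path}
Y\succ0,\qquad Y-\mu I\in\bL,\qquad Y^{-1}-I\in\bL^\perp .
\end{equation}
In particular, $Y_\bL(\cdot)$ is semialgebraic and $Y_\bL(1)=I$. Expanding
$\la Y-\mu I,Y^{-1}-I\ra=0$, we get
\begin{equation}\label{eq:trace}
\tr Y+\mu\tr Y^{-1}=n(1+\mu)\le2n .
\end{equation}

\begin{lemma}\label{lem:compare}
For all $B\in\bS^n_+$ and $\mu\in(0,1]$,
\[
B\preceq\Big(\tr B+\frac{3n}{\mu}\dist(B,\bL)\Big)Y_\bL(\mu).
\]
\end{lemma}

\begin{proof}
Let $Y=Y_\bL(\mu)$. The matrix $Y^{-1}-I$ lies in $\bL^\perp$ and has norm at most
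$3n/\mu$ by \eqref{eq:trace}. Hence
$\la B,Y^{-1}\ra=\tr B+\la B,Y^{-1}-I\ra\le\tr B+3n\dist(B,\bL)/\mu$. The left-hand
side is the trace of $Y^{-1/2}BY^{-1/2}\succeq0$, so it bounds the largest eigenvalue
of that matrix.
\end{proof}

We use the following standard fact; see \cite{DM}. A semialgebraic function on
$(0,1]$ either vanishes near $0$ or equals $c\mu^a(1+o(1))$ as $\mu\downarrow0$, with
$c\neq0$ and $a$ rational. In particular, it has a limit at $0$ if it is bounded.

\begin{proposition}\label{prop:exponents}
There are an orthogonal matrix $\ol P$ and rational numbers
$0\le a_1\le\dots\le a_n\le1$ such that, with
$D_\mu=\Diag(\mu^{a_1/2},\dots,\mu^{a_n/2})$,
\begin{equation}\label{eq:limit}
S(\mu):=D_\mu^{-1}\ol P^TY_\bL(\mu)\ol PD_\mu^{-1}\ \longrightarrow\ S\succ0
\qquad(\mu\downarrow0).
\end{equation}
The subspace $V=\operatorname{span}\{\ol P_i\mid a_i=0\}$ is the range of some matrix
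in $\bL\cap\bS^n_+$, and it contains the range of every such matrix.
\end{proposition}

\begin{proof}
For $v\ne0$, let $a(v)$ be the exponent of the positive semialgebraic function
$v^TY_\bL(\mu)v$. By \eqref{eq:trace}, $a(v)\in[0,1]$. Since
$v\mapsto(v^TY_\bL(\mu)v)^{1/2}$ is a norm, the sets $\{0\}\cup\{v\mid a(v)\ge a\}$
are subspaces. They are nested, so there is an orthonormal basis
$\ol P_1,\dots,\ol P_n$ such that each of them is spanned by basis vectors. Order the
basis so that $a_i:=a(\ol P_i)$ is nondecreasing. Then every nonzero $v$ in the span
of $\{\ol P_i\mid a_i=a\}$ has $a(v)=a$.

The matrix $S(\mu)$ is positive definite with bounded diagonal, and it is
semialgebraic. It therefore converges to some $S\succeq0$. Lemma~\ref{lem:compare}
with $B=Y_\bL(\mu/2)$ gives $Y_\bL(\mu/2)\preceq cY_\bL(\mu)$, where $c$ depends only
on $n$. Since $D_{\mu/2}=D_\mu D_{1/2}$, scaling and passing to the limit yields
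\[
D_{1/2}SD_{1/2}\preceq cS .
\]
Thus $\Null S$ is invariant under the symmetric matrix $D_{1/2}$. If it were nonzero,
it would contain an eigenvector $u$ of $D_{1/2}$. Such a vector is supported on
$\{i\mid a_i=a\}$ for a single value $a$. For $v=\ol Pu$ we would have
$\mu^{-a}v^TY_\bL(\mu)v=u^TS(\mu)u\to0$, contrary to $a(v)=a$. Hence $S\succ0$.

By \eqref{eq:path} and \eqref{eq:limit}, $Y_\bL(\mu)$ converges to a matrix
$Y_*\in\bL\cap\bS^n_+$ with range $V$. For any $B\in\bL\cap\bS^n_+$,
Lemma~\ref{lem:compare} gives $B\preceq(\tr B)Y_*$ in the limit, so
$\Img B\subseteq V$.
\end{proof}

From now on, blocks are the groups of indices with equal $a_i$. Let $\cP$ be the
compact set of all products $\ol PO$ with $O$ orthogonal and block diagonal. Such an
$O$ commutes with $D_\mu$. Thus Proposition~\ref{prop:exponents} holds for every
member of $\cP$, and neither $V$ nor $H_\mu:=\ol PD_\mu^2\ol P^T$ depends on which
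member is called $\ol P$.

\subsection{Rigidity of the flag}

The flag of $\bL$ consists of the subspaces
$\operatorname{span}\{\ol P_i\mid a_i\le a\}$. Define
\begin{align*}
\Omega&=\{0\}\cup\{a_i+a_j\mid1\le i,j\le n\},\\
\bU_w&=\{B\in\bS^n\mid B_{ij}=0\text{ whenever }a_i+a_j>w\}\qquad(w\in\RR),\\
\bT&=\{X\in\RR^{n\times n}\mid X_{ij}=0\text{ unless }a_i>a_j\}.
\end{align*}
Thus $\bT$ consists of the strictly block lower triangular matrices. If $R$ is
invertible and block upper triangular, then
\begin{equation}\label{eq:stab}
R\,\bU_wR^T=\bU_w .
\end{equation}
Indeed, $R_{ik}B_{kl}R_{jl}\neq0$ with $B\in\bU_w$ forces $a_i+a_j\le a_k+a_l\le w$.
Hence $\ol P\bU_w\ol P^T$ depends only on the flag, while the matrices $\ol P(I+X)$
with $X\in\bT$ parametrize the nearby flags. The next theorem says that no motion of
the flag preserves, to first order, all the dimensions
$\dim(\bL\cap\ol P\bU_w\ol P^T)$.

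\begin{theorem}\label{thm:rigid}
Let $\ol P\in\cP$ and $\widetilde\bL=\ol P^T\bL\ol P$. If $X\in\bT$ satisfies
\begin{equation}\label{eq:rigid}
XB+BX^T\in\widetilde\bL+\bU_w\qquad
\forall\,w\in\Omega,\quad\forall\,B\in\widetilde\bL\cap\bU_w,
\end{equation}
then $X=0$.
\end{theorem}

\begin{proof}
For $B\in\bS^n$, let $B^{(w)}$ be obtained by keeping the entries with $a_i+a_j=w$
and setting the others to zero. Define
\[
\bL_\mu=D_\mu^{-1}\widetilde\bL D_\mu^{-1},\qquad
\bL_0=\bigoplus_{w\in\Omega}\{B^{(w)}\mid B\in\widetilde\bL\cap\bU_w\}.
\]
Choose a basis $B_1,\dots,B_d$ of $\widetilde\bL$ by successively extending bases of
the nested spaces $\widetilde\bL\cap\bU_w$. Let $w_l$ be the least $w$ with
$B_l\in\bU_w$. The matrices $B_l^{(w_l)}$ form a basis of $\bL_0$, and
$\mu^{w_l/2}D_\mu^{-1}B_lD_\mu^{-1}\to B_l^{(w_l)}$. Consequently
$\Pi_{\bL_\mu}\to\Pi_{\bL_0}$ as $\mu\downarrow0$.

By \eqref{eq:path}, we have $S(\mu)-\mu D_\mu^{-2}\in\bL_\mu$ and
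$S(\mu)^{-1}-D_\mu^2\in\bL_\mu^\perp$. Let $E_0$ and $E_1$ be the diagonal projectors
onto the coordinates with $a_i=0$ and $a_i=1$, respectively. Passing to the limit
gives
\begin{equation}\label{eq:graded}
S-E_1\in\bL_0,\qquad S^{-1}-E_0\in\bL_0^\perp .
\end{equation}

Suppose that $X\ne0$. Let $b>0$ be the largest value of $a_i-a_j$ with $X_{ij}\ne0$,
and let $X_0\ne0$ retain only the entries of $X$ with $a_i-a_j=b$. Take $w\in\Omega$
and $B\in\widetilde\bL\cap\bU_w$. Then $C=XB+BX^T$ lies in $\bU_{w+b}$, and
\[
C^{(w+b)}=X_0B^{(w)}+B^{(w)}X_0^T .
\]
By \eqref{eq:rigid}, $C$ differs from some $C'\in\widetilde\bL$ by an element of
$\bU_w$. Since $b>0$, we have $C'\in\widetilde\bL\cap\bU_{w+b}$ and
$C^{(w+b)}=(C')^{(w+b)}\in\bL_0$. Thus $\bL_0$ is invariant under the map
$B\mapsto X_0B+BX_0^T$. Exponentiating this map, we obtain
$T_t\bL_0T_t^T\subseteq\bL_0$ for $T_t=\exp(tX_0)$ and all $t\in\RR$.

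All $a_i$ lie in $[0,1]$ and $X_0\in\bT$, so $X_0E_1=0$ and $E_0X_0=0$. Hence
$T_tE_1=E_1$ and $E_0T_t=E_0$. It now follows from \eqref{eq:graded} that
\[
0=\la T_t(S-E_1)T_t^T,\ S^{-1}-E_0\ra
=\|S^{-1/2}T_tS^{1/2}\|^2-\la S,E_0\ra-\la E_1,S^{-1}\ra .
\]
Therefore $T_t$ is bounded on $\RR$. But $X_0$ is nilpotent, so $T_t$ is a polynomial
in $t$, and its linear coefficient is $X_0\neq0$. This is a contradiction.
\end{proof}

\section{A Gauss--Newton method with correction}\label{sec:method}

We return to \eqref{eq:P} and assume \eqref{eq:N} at $\ol Z$. On
$\RR\times\RR^m\times\bS^n$, define the linear maps
\[
\cA(x)(t,\xi,\Gamma)=\big(t\nabla f(x)+h'(x)^*\xi+g'(x)^*\Gamma,\ g(x)\Gamma\big),
\qquad\pi(t,\xi,\Gamma)=\Gamma .
\]
We apply Section~\ref{sec:flag}, with its notation, to the subspace
\[
\bL=\pi(\Null\cA(\ol x))=\Img\ol\cC,\qquad\text{where }
\ol\cC=\pi\,\Pi_{\Null\cA(\ol x)} .
\]
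Every $y\in M(\ol x)$ has $-\Gamma\in\bL\cap\bS^n_+$, and every $B\in\bL$ satisfies
$g(\ol x)B=0$. By Proposition~\ref{prop:exponents}, $\Img\Gamma\subseteq V$ for all
multipliers, and $V\subseteq\Null g(\ol x)$. Consequently,
\begin{equation}\label{eq:M}
\begin{gathered}
\cN_0:=\{\Delta y\mid G'(\ol x)^*\Delta y=0,\ \Img\Delta\Gamma\subseteq V\}
\subseteq\cN,\\
M(\ol x)=\{y\in\ol y+\cN_0\mid\Gamma\preceq0\}.
\end{gathered}
\end{equation}

The correction is carried out once, at the starting point. It estimates the flag and
moves the multiplier toward $\ri M(\ol x)$. Put
\[
\epsilon(Z)=\|F_\delta(Z)\|+\|\Pi_{\bS^n_+}(\Gamma)\| .
\]
This residual is $O(\|Z-\ol Z\|)$, and it vanishes only at KKT points. We call
$(\wh Z,\mu)$ \emph{admissible} if $0<\mu<1$ and $\epsilon(\wh Z)\le\mu$. Given an
admissible pair with $\wh Z=(\wh x,\wh y)$, set $\theta=1/\ln(1/\mu)$ and proceed as
follows.

\begin{enumerate}
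\item[(C1)] Let $\cC=(\pi\,\Pi_{\Null\cA(\wh x)^\theta})^\theta$ and
$\wh\bL=\Img\cC$. Find $Y\in\wh\bL+\mu I$ such that
$\frac12Y_{\wh\bL}(\mu)\preceq Y\preceq2Y_{\wh\bL}(\mu)$. Compute
$Y=P^0\Diag(\lambda)(P^0)^T$ with $P^0$ orthogonal and
$\lambda_1\ge\dots\ge\lambda_n$.

\item[(C2)] Let $\wh\bT=\{X\mid X_{ij}=0\text{ unless }\lambda_i<\theta\lambda_j\}$,
and let $E$ be the diagonal projector onto the coordinates with $\lambda_i<\theta$.
Let $\bU^1,\dots,\bU^r$ be the distinct subspaces among
\[
\{B\in\bS^n\mid B_{ij}=0\text{ whenever }\lambda_i\lambda_j<\theta s\},\qquad
s\in\{1\}\cup\{\lambda_k\lambda_l\mid k\le l\}.
\]

\item[(C3)] For an invertible $P$ and $j=1,\dots,r$, define a linear map on
$\RR\times\RR^m\times\bU^j$ by
$\cA_j(x,P)(t,\xi,B)=\cA(x)(t,\xi,PBP^T)$. Let $\rho_j=\rank\cA_j(\wh x,P^0)^\theta$.

\item[(C4)] Let $\mathcal E\Delta y=(G'(\wh x)^*\Delta y,\ E(P^0)^T\Delta\Gamma)$,
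and let $\Pi^0$ be the projector onto $\Null\mathcal E^\theta$. Set
\[
(t_c,y_c)=-\cC^\dagger Y,\qquad y^0=\frac{\wh y+\theta y_c}{1+\theta t_c},\qquad
W^0=(\wh x,y^0,0).
\]
\end{enumerate}

Our unknown is $W=(x,y,X)$ with $X\in\wh\bT$. With $P=P^0(I+X)$, the system to be
solved is
\begin{equation}\label{eq:Theta}
\Theta(W):=
\begin{bmatrix}
F_\delta(x,y)\\[2pt]
\big(\cR_{\rho_j}(\cA_j(x,P))\big)_{j=1}^r\\[2pt]
EP^{-1}\Gamma\\[2pt]
\Pi^0(y-y^0)
\end{bmatrix}=0 .
\end{equation}
The first component determines $x$ and the second determines the flag. The third
places $\Gamma$ in the span of the minimal face, and the fourth selects one
multiplier.

In the next three propositions, $(\wh Z,\mu)$ is admissible and sufficiently close to
$(\ol Z,0)$. All constants, including those in $O(\cdot)$, depend only on the problem,
$\ol Z$ and $\delta$. Fix $p\in(0,1]$ such that distinct elements of $\Omega$ differ
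by at least $2p$. Since $a_i-a_j=2a_i-(a_i+a_j)$, distinct exponents $a_i$ also differ
by at least $2p$. Note that $\theta\to0$ and $\mu^p/\theta\to0$ as $\mu\downarrow0$.

\begin{proposition}\label{prop:ident}
The correction has the following properties.
\begin{itemize}
\item[(i)] $\cC^\dagger=\ol\cC^\dagger+O(\mu)$ and $\dist(Y,\bL)=O(\mu)$. Moreover,
$c^{-1}H_\mu\preceq Y\preceq cH_\mu$ for a constant $c$.
\item[(ii)] $\wh\bT=\bT$, $E=I-E_0$ and
$\{\bU^1,\dots,\bU^r\}=\{\bU_w\mid w\in\Omega\}$.
\item[(iii)] There is $\ol P\in\cP$ with $P^0=\ol P+O(\mu^p)$. Moreover,
$\rho_j=\rank\cA_j(\ol x,\ol P)$ for all $j$, and $\Pi^0=\Pi_{\cN_0}+O(\mu^p)$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) By \eqref{eq:EB}, $\wh x=\ol x+O(\mu)$, so $\cA(\wh x)=\cA(\ol x)+O(\mu)$. Two
applications of Lemma~\ref{lem:rank} give $\cC^\dagger=\ol\cC^\dagger+O(\mu)$ and
$\Pi_{\wh\bL}=\Pi_\bL+O(\mu)$. The matrices $Y$, $Y_{\wh\bL}(\mu)$ and $Y_\bL(\mu)$
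are bounded by \eqref{eq:trace}. Each of them is therefore within $O(\mu)$ of both
$\bL$ and $\wh\bL$. Lemma~\ref{lem:compare}, applied to each subspace, shows that
each of $Y_{\wh\bL}(\mu)$ and $Y_\bL(\mu)$ is dominated by a constant multiple of the
other. By \eqref{eq:limit}, the same is true of $Y_\bL(\mu)$ and $H_\mu$. This proves
(i).

(ii) The monotonicity of eigenvalues gives
$c^{-1}\mu^{a_i}\le\lambda_i\le c\mu^{a_i}$. Let $s=\lambda_k\lambda_l$ and
$w=a_k+a_l$, or let $s=1$ and $w=0$. The ratio $\lambda_i\lambda_j/s$ is at least
$c^{-4}>\theta$ if $a_i+a_j\le w$, and at most $c^4\mu^{2p}<\theta$ otherwise. So the
subspace associated with $s$ in (C2) is $\bU_w$. In the same way,
$\lambda_i<\theta\lambda_j$ if and only if $a_i>a_j$, and $\lambda_i<\theta$ if and
only if $a_i>0$.

(iii) For any $\ol P\in\cP$,
\[
\lambda_j(\ol P_i^TP^0_j)^2\le\ol P_i^TY\ol P_i\le c\mu^{a_i},\qquad
\lambda_j^{-1}(\ol P_i^TP^0_j)^2\le\ol P_i^TY^{-1}\ol P_i\le c\mu^{-a_i}.
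\]
Hence $|\ol P_i^TP_j^0|\le c\mu^{|a_i-a_j|/2}$. The off-diagonal blocks of the
orthogonal matrix $\ol P^TP^0$ are thus $O(\mu^p)$, and its diagonal blocks are within
$O(\mu^p)$ of their orthogonal polar factors. Absorbing these factors into $\ol P$,
we get $P^0=\ol P+O(\mu^p)$.

By \eqref{eq:stab}, the rank of $\cA_j(\ol x,\ol P)$ is the same for all
$\ol P\in\cP$. The map $\Delta y\mapsto(G'(\ol x)^*\Delta y,E\ol P^T\Delta\Gamma)$ has
null space $\cN_0$ for all $\ol P\in\cP$. The maps $\cA_j(\wh x,P^0)$ and $\mathcal E$
are within $O(\mu^p)$ of these, so Lemma~\ref{lem:rank} completes the proof.
\end{proof}

The rigidity theorem now gives a uniform lower bound for the Jacobian of $\Theta$.

\begin{proposition}\label{prop:inj}
There are constants $\varrho,\kappa>0$ and a nondecreasing function $\omega$ with
$\omega(t)\to0$ as $t\downarrow0$, all independent of $(\wh Z,\mu)$, such that
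$\Theta$ is continuously differentiable on the ball of radius $\varrho$ about
$(\ol Z,0)$, and on this ball
\[
\kappa^{-1}\|d\|\le\|\Theta'(W)d\|\le\kappa\|d\|\quad\forall\,d,\qquad
\|\Theta'(W)-\Theta'(W')\|\le\omega(\|W-W'\|).
\]
If $f$, $h$ and $g$ have locally Lipschitz second derivatives, one can take
$\omega(t)=O(t)$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:ident}, the objects $\wh\bT$, $E$, $\bU^j$ and $\rho_j$ do
not depend on $(\wh Z,\mu)$. The Jacobian $\Theta'(W)$ does not involve $y^0$.
Regarded as a function of $(W,P^0,\Pi^0)$, it is defined and continuous on a
neighborhood of the compact set
\[
\mathcal K=\{(\ol Z,0)\}\times\cP\times\{\Pi_{\cN_0}\},
\]
because \eqref{eq:Theta} is an analytic expression in $y$, $X$, $P^0$, $\Pi^0$ and
the values and first derivatives of the data. It is locally Lipschitz there if the
second derivatives are. In view of Proposition~\ref{prop:ident}(iii) and compactness,
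it suffices to prove injectivity at each point of $\mathcal K$.

So let $W=(\ol Z,0)$, $P^0=\ol P\in\cP$ and $\Pi^0=\Pi_{\cN_0}$, and suppose that
$\Theta'(W)(\Delta x,\Delta y,\Delta X)=0$. The first component and
Lemma~\ref{lem:Fdelta} give $\Delta x=0$ and $\Delta y\in\cN$. The derivative of
$\cA_j(x,\ol P(I+X))$ in this direction is therefore the map
\[
(t,\xi,B)\mapsto\cA(\ol x)\big(0,0,\ol P(\Delta XB+B\Delta X^T)\ol P^T\big).
\]
Let $B\in\widetilde\bL\cap\bU^j$. By the definition of $\bL$, there are $t$ and $\xi$
with $(t,\xi,B)\in\Null\cA_j(\ol x,\ol P)$. By the second component and
\eqref{eq:tail}, there is $(t',\xi',B')$ with $B'\in\bU^j$ such that
\[
\cA(\ol x)\big(0,0,\ol P(\Delta XB+B\Delta X^T)\ol P^T\big)
=\cA(\ol x)(t',\xi',\ol PB'\ol P^T).
\]
Hence $\Delta XB+B\Delta X^T-B'\in\widetilde\bL$. This is \eqref{eq:rigid}, so
$\Delta X=0$ by Theorem~\ref{thm:rigid}. The third component now reads
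$E\ol P^T\Delta\Gamma=0$, which gives $\Delta y\in\cN_0$. The fourth then gives
$\Delta y=0$.
\end{proof}

The system \eqref{eq:Theta} contains no sign condition on $\Gamma$. We show next that
it has a zero close to $W^0$, and that step (C4) makes this zero a KKT point.

\begin{proposition}\label{prop:zero}
The point $W^0$ is well defined, and $\Theta$ has a zero $W^*=(\ol x,y^*,X^*)$ with
\[
\|W^0-W^*\|=O(\mu^p),\qquad y^*\in\ri M(\ol x),\qquad
\|y^*-\ol y\|=O(\|\wh Z-\ol Z\|+\theta).
\]
\end{proposition}

\begin{proof}
Take $\ol P$ from Proposition~\ref{prop:ident}(iii). If $0\preceq B\preceq O(1)H_\mu$,
then $\ol P_i^TB\ol P_j=O(\mu^{(a_i+a_j)/2})$. Every positive element of $\Omega$ is at
least $2p$, so $E\ol P^TB=O(\mu^p)$. This applies to $B=Y$. It also applies to
$B=\mu I-\wh\Gamma$. Indeed, this matrix is bounded, it is positive semidefinite by
admissibility, and it is within $O(\mu)$ of $\bL$ by \eqref{eq:EB}. Thus
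Lemma~\ref{lem:compare} and \eqref{eq:limit} give $B\preceq O(1)H_\mu$. We conclude that
\begin{equation}\label{eq:nearface}
E\ol P^TY=O(\mu^p),\qquad E\ol P^T\wh\Gamma=O(\mu^p).
\end{equation}

The vector $\ol\cC^\dagger Y$ lies in $\Null\cA(\ol x)$, and its last component is
$\Pi_\bL Y$. By Proposition~\ref{prop:ident}(i), $(t_c,y_c)$ is therefore bounded and
satisfies
\[
t_c\nabla f(\ol x)+G'(\ol x)^*y_c=O(\mu),\qquad\Gamma_c=-Y+O(\mu).
\]
In particular, $1+\theta t_c\in[\frac12,2]$ and $y^0=\wh y+O(\theta)$. We also have
$\nabla f(\ol x)+G'(\ol x)^*\wh y=O(\mu)$ by \eqref{eq:EB}, as well as
$\wh\Gamma\preceq\mu I$ and $Y\succeq c^{-1}\Pi_V$. Together with
\eqref{eq:nearface}, these relations yield
\begin{equation}\label{eq:y0}
\nabla f(\ol x)+G'(\ol x)^*y^0=O(\mu),\qquad E\ol P^T\Gamma^0=O(\mu^p),\qquad
\Gamma^0\preceq-\frac{\theta}{2c}\Pi_V+O(\mu)I .
\end{equation}

The affine space $\ol y+\cN_0$ is the solution set of the fixed linear system
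$\nabla f(\ol x)+G'(\ol x)^*y=0$, $(I-\Pi_V)\Gamma=0$. The first two relations in
\eqref{eq:y0} thus give $\dist(y^0,\ol y+\cN_0)=O(\mu^p)$. Since
$\Pi^0=\Pi_{\cN_0}+O(\mu^p)$, the restriction of $\Pi^0$ to $\cN_0$ is an isomorphism
onto $\Img\Pi^0$ with uniformly bounded inverse. Hence there is $y^*\in\ol y+\cN_0$
with
\[
\Pi^0(y^*-y^0)=0,\qquad y^*=y^0+O(\mu^p).
\]
This proves the bound on $\|y^*-\ol y\|$. We have $\Img\Gamma^*\subseteq V$. Since
$\mu^p=o(\theta)$, the last relation in \eqref{eq:y0} shows that $\Gamma^*$ is negative
definite on $V$. Both properties persist near $y^*$ in $\ol y+\cN_0$, so
$y^*\in\ri M(\ol x)$ by \eqref{eq:M}. Moreover, $F_\delta(\ol x,y^*)=0$ by
Lemma~\ref{lem:Fdelta}.

Finally, $(P^0)^T\ol P=I+O(\mu^p)$ has a block LU factorization $(I+X^*)R$, where
$X^*\in\bT$, $X^*=O(\mu^p)$, and $R$ is invertible and block upper triangular. Put
$P^*=P^0(I+X^*)=\ol PR^{-1}$. By \eqref{eq:stab}, the maps $\cA_j(\ol x,P^*)$ and
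$\cA_j(\ol x,\ol P)$ have the same range. Thus $\rank\cA_j(\ol x,P^*)=\rho_j$, and the
second component of $\Theta(W^*)$ vanishes. The third equals
$ER\ol P^T\Gamma^*=ERE_0\ol P^T\Gamma^*$, which is zero because $ERE_0=0$.
\end{proof}

The method is stated in Algorithm~\ref{alg:main}. As in \cite{FDL}, the linear problem
may be solved inexactly.

\begin{algorithm}[ht]
\caption{The Gauss--Newton method with correction}\label{alg:main}
\begin{algorithmic}[1]
\State Choose $\delta>0$, $\tau\in(0,1]$ and an admissible pair $(\wh Z,\mu)$.
\State Obtain $\Theta$ and $W^0$ by (C1)--(C4).
\For{$k=0,1,\dots$}
\State With $J_k=\Theta'(W^k)$, find an approximate minimizer $d^k$ of
$\|J_kd+\Theta(W^k)\|$ such that
\[
\|J_k^*(J_kd^k+\Theta(W^k))\|\le\|\Theta(W^k)\|^{1+\tau}.
\]
\State Set $W^{k+1}=W^k+d^k$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $f$, $h$ and $g$ be twice continuously differentiable. Let $\ol Z=(\ol x,\ol y)$ be
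a KKT point of \eqref{eq:P} at which the W-SOC, or merely \eqref{eq:N}, holds, and let
$0<\delta<\min_{i\in\alpha}\ol\lambda_i$. Then there is $\ol\mu>0$ with the following
property. For every admissible pair with $\wh Z$ sufficiently close to $\ol Z$ and
$\mu\le\ol\mu$, Algorithm~\ref{alg:main} is well defined, and $W^k=(x^k,y^k,X^k)$
converges Q-superlinearly to a point $(\ol x,y^*,X^*)$ with
\[
y^*\in\ri M(\ol x),\qquad
\|y^*-\ol y\|=O\Big(\|\wh Z-\ol Z\|+\frac1{\ln(1/\mu)}\Big).
\]
If the second derivatives of $f$, $h$ and $g$ are locally Lipschitz and $\tau=1$, the
convergence is Q-quadratic.
\end{theorem}

\begin{proof}
Let $W^*$ be the zero given by Proposition~\ref{prop:zero}, and put
$e_k=\|W^k-W^*\|$. With $\varrho$, $\kappa$ and $\omega$ from
Proposition~\ref{prop:inj}, define
\[
\psi(t)=\kappa^3\omega(t)+\kappa^{3+\tau}t^\tau .
\]
This function does not depend on $(\wh Z,\mu)$. By Proposition~\ref{prop:zero}, we can
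choose $\ol\mu$ and the neighborhood of $\ol Z$ so that
\[
\|W^*-(\ol Z,0)\|<\varrho/2,\qquad e_0<\varrho/2,\qquad\psi(e_0)\le1/10 .
\]
Suppose that $e_k\le e_0$. Then Proposition~\ref{prop:inj} applies on the segment from
$W^*$ to $W^k$. Thus $J_k$ is injective, $d^k$ exists, and
\[
\|\Theta(W^k)\|\le\kappa e_k,\qquad
\|\Theta(W^k)-J_k(W^k-W^*)\|\le\omega(e_k)e_k .
\]
The smallest eigenvalue of $J_k^*J_k$ is at least $\kappa^{-2}$, and
\[
J_k^*J_k(W^k+d^k-W^*)
=J_k^*\big(J_kd^k+\Theta(W^k)\big)-J_k^*\big(\Theta(W^k)-J_k(W^k-W^*)\big).
\]
It follows that
\begin{equation}\label{eq:step}
\|W^k+d^k-W^*\|\le\kappa^2\big((\kappa e_k)^{1+\tau}+\kappa\,\omega(e_k)e_k\big)
=\psi(e_k)\,e_k .
\end{equation}
By induction, all iterates are well defined and $e_{k+1}\le\psi(e_k)e_k\le e_k/10$.
Since $\psi(t)\to0$ as $t\downarrow0$, the convergence is Q-superlinear. Under the
additional assumptions, $\psi(t)=O(t)$, and it is Q-quadratic.
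\end{proof}

The rates in Theorem~\ref{thm:main} refer to iterates that include the auxiliary
matrix $X$. A simple test gives the same Q-rates for the primal-dual pair by itself.

\begin{corollary}\label{cor:Z}
Write $d^k=(\Delta Z^k,\Delta X^k)$ and $Z^*=(\ol x,y^*)$. Modify
Algorithm~\ref{alg:main} so that $X^k$ is always updated, while $Z^k$ is updated only
if $\|\Delta Z^k\|\ge\|\Delta X^k\|$. Under the assumptions of
Theorem~\ref{thm:main}, we have $e_{k+2}=o(e_k)$, and every update of $Z^k$ satisfies
$\|Z^{k+1}-Z^*\|=o(\|Z^k-Z^*\|)$. In the quadratic case, the right-hand sides are
$O(e_k^2)$ and $O(\|Z^k-Z^*\|^2)$.
\end{corollary}

\begin{proof}
Let $u_k=\|Z^k-Z^*\|$ and $v_k=\|X^k-X^*\|$, and suppose that $e_k\le e_0$. By
\eqref{eq:step}, $\|\Delta Z^k\|$ and $\|\Delta X^k\|$ are within $e_k/10$ of $u_k$
and $v_k$. Also $e_k\le u_k+v_k$. If $Z^k$ is updated, then $v_k\le u_k+e_k/5$. So
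$e_k\le3u_k$ and $u_{k+1}\le e_{k+1}\le\psi(e_k)e_k\le3\psi(3u_k)u_k$. Otherwise
$e_k\le3v_k$ and $v_{k+1}\le\psi(e_k)e_k\le v_k$. In both cases $e_{k+1}\le e_k$.

If step $k$ or step $k+1$ updates $Z$, then $e_{k+2}\le\psi(e_k)e_k$. If neither does,
then $e_{k+2}\le e_{k+1}\le3v_{k+1}\le3\psi(e_k)e_k$. Hence $e_k\to0$, and the
assertions follow.
\end{proof}

\begin{remark}[Choice of $\mu$ and the limiting multiplier]
If $\epsilon(\wh Z)=0$, then $\wh Z$ is already a KKT point. Otherwise one can take
$\mu=\epsilon(\wh Z)$. Theorem~\ref{thm:main} then applies to every such $\wh Z$ near
$\ol Z$ without knowledge of $\ol\mu$, and $y^*\to\ol y$ as $\wh Z\to\ol Z$. If the
multiplier is unique, as it is under constraint nondegeneracy or the SRCQ, the
primal-dual limit is $\ol Z$. In general $y^*$ is a nearby multiplier of maximal rank,
whereas the method of \cite{FDL}, under its hypotheses, converges to $\ol y$ itself.
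\end{remark}

\begin{remark}[Computational cost]
Let $N=\dim\bX+m+n^2$. Since $r\le1+n(n+1)/2$, the system \eqref{eq:Theta} has at most
$N$ unknowns and $O(N^3)$ equations. Evaluating it and its Jacobian takes one
evaluation of the data and their first two derivatives, $r+1$ eigenvalue
decompositions, and polynomially many arithmetic operations. The matrix $Y$ in (C1) is
needed only once, and only up to a factor of two. It can be found by standard path
following \cite{NN} from $Y_{\wh\bL}(1)=I$. Indeed, by \eqref{eq:trace}, the matrix $I$
has local norm at most $2n/\nu$ at $Y_{\wh\bL}(\nu)$. One Newton step therefore
restores centrality after $\nu$ is reduced by a small constant multiple of $\nu/n$,
which gives $O(n\ln(1/\mu))$ steps in all. None of these counts depends on the
singularity degree of $M(\ol x)$, although the neighborhood of convergence does depend
on the problem and may be very small.
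\end{remark}

We close the section with an example that separates Theorem~\ref{thm:main} from the
earlier results. Its multiplier system is the one used by Sturm \cite{Sturm} to exhibit
small H\"older exponents.

\begin{example}\label{ex:main}
Let $n\ge2$ and $\bX=\RR^n$, and let $E^{ij}$ denote the matrix units. Minimize
$f(x)=x_1$ subject to
\[
g(x)=\Diag(x)-\frac12\sum_{i=2}^{n-1}x_i\,(E^{1,i+1}+E^{i+1,1})\succeq0 .
\]
The equation $\nabla_xL=0$ reads $\Gamma_{11}=-1$, $\Gamma_{nn}=0$, and
$\Gamma_{ii}=\Gamma_{1,i+1}$ for $1<i<n$. Together with $\Gamma\preceq0$, it forces rows
$n,n-1,\dots,2$ to vanish in turn. So every KKT point has $\Gamma=-E^{11}$.

Take $\ol Z=(0,-E^{11})$. Since $g(0)=0$ and $g'(0)$ is injective,
$\appl(\ol Z)=\{0\}$ and the W-SOC holds. The SOSC fails, because $(0,\dots,0,t)$ is
optimal for all $t\ge0$. The W-SRCQ fails, because the $(1,2)$ entry vanishes on both
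summands in its definition. Finally, let $v=(1,s,s^2,s^4,\dots,s^{2^{n-2}})^T$ with
$s>0$, and put $Z(s)=(0,-vv^T)$. The matrix $g(x)+\Gamma$ has the same inertia at
$Z(s)$ as at $\ol Z$, and
\[
\|F(Z(s))\|=s^{2^{n-1}},\qquad\dist(Z(s),F^{-1}(0))\ge s .
\]
Thus no Lipschitzian error bound holds, even on the stratum of $\ol Z$. Nevertheless,
Theorem~\ref{thm:main} gives quadratic convergence.

The case $n=2$ shows why the whole chain $\{\bU_w\}$ is used. Here
$\bL=\{B\mid B_{22}=0\}$, $Y_\bL(\mu)=\Diag(1,\mu)$ and $(a_1,a_2)=(0,1)$. So
$\bU_0=\RR E^{11}$ and $\bU_1=\bL$. For $P=I+sE^{21}$ and $B\in\bL$, we have
$(PBP^T)_{22}=s^2B_{11}+2sB_{12}$. The condition $P\bU_0P^T\subseteq\bL$ on the minimal
face is the singular equation $s^2=0$. The next condition, $P\bU_1P^T\subseteq\bL$,
contributes the regular equation $2s=0$.
\end{example}

\section{A counterexample for general cones}\label{sec:lower}

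Feng, Ding and Li \cite{FDL} propose extending their results to $C^2$-cone reducible
sets in the sense of \cite[Definition~3.135]{BS}. We show that, without a constraint
qualification, such an extension is impossible for methods that access the set only
through its projector and generalized Jacobians of that projector.

Let $D\subseteq[0,1]^2$ be a compact convex set that contains $[0,1]\times\{1\}$ and
meets the axis $\RR\times\{0\}$ in exactly one point $(s^*,0)$. Write
$C(D)=\{t(s,u,1)\mid t\ge0,\ (s,u)\in D\}$, and let $K\subseteq\RR^3$ be the polar cone
of $C(D)$. Consider
\begin{equation}\label{eq:cone}
\min_{x\in\RR^2}\ \tfrac12\|x\|^2-x_2\quad\text{s.t.}\quad(0,x_1,x_2)\in K .
\end{equation}
Its unique KKT point is $\ol x=0$, $\ol y=(s^*,0,1)$, and the SOSC holds there. Since
$C(D)$ has interior points, $K$ is pointed. Hence $K$ is $C^2$-cone reducible at the
origin, with the identity as reduction map.

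By a \emph{method} we mean a deterministic procedure that receives a starting point
and, at step $k=0,1,\dots$, outputs an estimate $y^k$ and then queries one point $a$.
An oracle returns $\Pi_K(a)$ and an element, of the oracle's choice, of the Bouligand
generalized Jacobian $\partial_B\Pi_K(a)$.

\begin{proposition}\label{prop:lower}
For every method there are a set $D$ as above and valid oracle answers such that
$\liminf_{k\to\infty}\|y^k-\ol y\|^{1/k}>0$ for every starting point with rational
coordinates.
\end{proposition}

\begin{proof}
Since $\Pi_K=I-\Pi_{C(D)}$, we may answer queries about $\Pi_{C(D)}$. Number the
rational starting points by $j=0,1,\dots$, and interleave the runs so that step $k$ of
run $j$ takes place at time $l=2^j(2k+1)$. The height of a point $t(s,u,1)$ with $t>0$
is $u$.

We construct compact convex sets $D_1=[0,1]^2\supseteq D_2\supseteq\cdots$. Each $D_l$
contains $[0,1]\times\{1\}$ and meets the axis in $I_l\times\{0\}$, where $I_l$ is an
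interval of length $5^{1-l}$. Every nonzero projection returned will have positive
height.

At time $l$, let $y$ be the output, $a$ the query, and $z=\Pi_{C(D_l)}(a)$. Choose
$I_{l+1}$ among the first, third and fifth closed fifths of $I_l$ so that
\[
\dist(y_1,I_{l+1})\ge5^{-l}/2,\qquad z\notin C(I_{l+1}\times\{0\})\setminus\{0\}.
\]
This is possible because each requirement excludes at most one of the three intervals.
For $0<\varepsilon<1$, let
\[
D^\varepsilon=\operatorname{conv}\big((I_{l+1}\times\{0\})\cup
\{(s,u)\in D_l\mid u\ge\varepsilon\}\big),\qquad
z^\varepsilon=\Pi_{C(D^\varepsilon)}(a).
\]
As $\varepsilon\downarrow0$, the sets $D^\varepsilon$ increase to a dense subset of
$D_l$, so $z^\varepsilon\to z$. If $z=0$, then $z^\varepsilon=0$. If $z\ne0$, then for
small $\varepsilon$ the point $z^\varepsilon$ lies outside the closed set
$C(I_{l+1}\times\{0\})$, and so it has positive height. Fix such an $\varepsilon$ that
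is also less than half the height of every earlier nonzero answer. Put
$D_{l+1}=D^\varepsilon$. Return $z^\varepsilon$ together with an element of
$\partial_B\Pi_{C(D_{l+1})}(a)$ if $z^\varepsilon\ne0$, and together with the zero map
otherwise.

Let $D=\bigcap_lD_l$. We check that all answers are valid for $D$. Suppose that the
answer at time $l$ is nonzero, with height $u$. Then $D$ and $D_{l+1}$ coincide at
heights above $u/2$. The projections of points near $a$ onto $C(D_{l+1})$ thus lie in
the smaller cone $C(D)$, so the two projectors agree near $a$. If the answer is zero,
then $a\in K$. The cone $K$ has nonempty interior and $\Pi_{C(D)}$ vanishes on it, so
$0\in\partial_B\Pi_{C(D)}(a)$.

Finally, $s^*\in I_{l+1}$ for all $l$. Run $j$ therefore satisfies
$\|y^k-\ol y\|\ge\frac12\,5^{-2^j(2k+1)}$ for all $k$.
\end{proof}

Thus Theorem~\ref{thm:main} needs more of $\bS^n_+$ than cone reducibility at the
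solution. Our proof uses its semialgebraic description and its invariance under
congruences.

\section{Conclusions}\label{sec:concl}

We have shown that the W-SOC alone allows superlinear and quadratic convergence to a
KKT point of an NLSDP, with one linear least squares problem of polynomial size per
iteration. The constraint qualifications of \cite{FDL} are replaced by rank conditions
on a flag, whose regularity is automatic by Theorem~\ref{thm:rigid}. The result is
local, and we have not tested the method numerically. Natural next steps are to find
smaller families of rank conditions that still determine the minimal face, and to
combine the correction with a globalization such as that of \cite{BDFL}.

\end{document}
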